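# When is the maximum entropy distribution the least dependent totally positive model? Order statistics and other lattice constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The maximum entropy distribution of an ordered random vector with given marginals has been proposed as a neutral model for reliability studies. We show that it is an extreme model. Among all totally positive (MTP₂) ordered vectors with these marginals, it is the smallest in the supermodular order. Within this class it therefore minimizes every joint exceedance probability.

We then find all closed sublattices of $\mathbb R^d$ which, taken as the constraint set, have this property for all marginals. They are those whose threshold events, ordered by inclusion, contain no crown. For every other closed sublattice there are marginals for which maximum entropy overestimates a joint exceedance probability of a totally positive model by an arbitrarily large factor. In particular, a partial order on the components has the property if and only if its Hasse diagram is a forest.

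## 1 INTRODUCTION

A reliability study often starts from the marginal distributions of several quantities and from a physical constraint that links them. The dependence has to be chosen, and the computed failure probability can be very sensitive to this choice. It is therefore useful to know whether a default choice errs on the safe side.

For the constraint $X\in S=\{x\in\mathbb R^d;\ x_1\le\dots\le x_d\}$, (Butucea et al. 2015) propose the distribution of maximum entropy. Let the marginals have distribution functions $\mathbf F_i$ and densities $\mathbf f_i$. Under conditions given there and in (Butucea et al. 2018), its density is

$$f_{\mathbf F}(x)=\mathbf f_1(x_1)\prod_{i=2}^d h_i(x_i)\exp\Big(-\int_{x_{i-1}}^{x_i}h_i\Big)\mathbf 1_S(x),\qquad h_i=\frac{\mathbf f_i}{\mathbf F_{i-1}-\mathbf F_i}.\tag{1}$$

These authors fit such a product-form model to the depth and length of flaws in a power plant component. Although a conservative model is wanted, they obtain a failure probability equal to $0.148$ times that of the reference model. We ask whether a general principle lies behind the direction of this effect. Given the marginals and the constraint, is the maximum entropy distribution the least dependent of all positively dependent models?

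We take positive dependence to mean total positivity, see (Karlin & Rinott 1980), and we compare dependence by the supermodular order. Without a constraint, maximum entropy means independence, and a positive answer follows from (Christofides & Vaggelatou 2004) and (Rüschendorf 2004). We borrow from them the idea of decoupling one variable at a time. Under a constraint, independence is usually infeasible. The least dependent ordered pair with no assumption of positive dependence is described in (Arnold, Molchanov, & Ziegel 2020) and (Nutz & Wang 2022); it is in general different from (1). Supermodular comparisons of two Markov chains or Markov trees are given in (Hu & Pan 2000) and (Ansari & Ritter 2024), with the comparison of adjacent pairs as a hypothesis. Here the competing model need not be Markov, and no comparison of pairs is assumed.

The support of a totally positive distribution is stable under componentwise minimum and maximum. The question thus makes sense for every closed sublattice of $\mathbb R^d$, and we answer it for all of them. The answer is positive for $S$. It is negative for the constraint $x_1\le x_2\le x_4$, $x_1\le x_3\le x_4$, and also for $0\le x_1\le x_2\le\rho x_1$ with $\rho>1$. To our knowledge, both the result for $S$ and the classification are new.

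Section 2 states the two main theorems. Section 3 treats binary vectors indexed by a finite partially ordered set, and Section 4 deduces the theorems from this case. Section 5 gives the consequences for failure probabilities.

## 2 LEAST DEPENDENT DISTRIBUTIONS WITH GIVEN MARGINALS

### 2.1 *Entropy and dependence*

Throughout, $L\subset\mathbb R^d$ is a non-empty closed sublattice: it is stable under the componentwise minimum $\wedge$ and maximum $\vee$. Let $\mathbf F=(\mathbf F_i,1\le i\le d)$ be distributions on $\mathbb R$ and let $\nu$ be their product. We write $\mathcal P(L,\mathbf F)$ for the set of distributions carried by $L$ with marginals $\mathbf F$. For $P$ in this set, let

$$I(P)=D(P\|\nu),$$

where $D$ is the Kullback-Leibler divergence. The set $\mathcal P(L,\mathbf F)$ is convex and weakly compact, and $I$ is lower semicontinuous and strictly convex where finite. So if $I$ is finite somewhere on this set, it has a unique minimizer, which we call the *maximum entropy distribution*. This agrees with the usual notion: when the marginal entropies are finite, $H(P)=\sum_iH(\mathbf F_i)-I(P)$, for the differential as well as the discrete entropy $H$.

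A function $W$ on a lattice is *supermodular* if $W(x)+W(y)\le W(x\wedge y)+W(x\vee y)$. We write $P\le_{sm}Q$ if $\int W\,dP\le\int W\,dQ$ for all bounded continuous supermodular $W$ on $\mathbb R^d$. Products of non-negative univariate functions, all monotone in the same direction, are supermodular. By approximation, $P\le_{sm}Q$ implies $P(E)\le Q(E)$ for every upper or lower orthant $E$. In particular $\le_{sm}$ is antisymmetric.

A function $p\ge0$ on a lattice is MTP₂ if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$. By a *half-space* we mean a set $\{x\in\mathbb R^d;\ x_i\in U\}$, where $U$ is $\emptyset$, $\mathbb R$, $(t,\infty)$ or $[t,\infty)$.

**Definition 2.1.** *The distribution of $X$ is totally positive if, for all half-spaces $\Gamma_1,\dots,\Gamma_n$, the vector $(\mathbf 1_{\Gamma_k}(X),1\le k\le n)$ has an MTP₂ probability function on $\{0,1\}^n$. The totally positive elements of $\mathcal P(L,\mathbf F)$ form the set $\mathcal P^+(L,\mathbf F)$.*

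For such density-free definitions, see (Milgrom & Weber 1982) and (Colangelo, Müller, & Scarsini 2006). We use two classical facts.

- **Four functions theorem** (Ahlswede & Daykin 1978, Karlin & Rinott 1980). Let $P$ have an MTP₂ density with respect to a product of σ-finite measures. Let $A,B,A',B'$ be Borel sets such that $x\wedge y\in A'$ and $x\vee y\in B'$ whenever $x\in A$ and $y\in B$. Then $P(A)P(B)\le P(A')P(B')$. Consequently $P$ is totally positive, and subvectors of MTP₂ binary vectors are MTP₂.
- **FKG inequality** (Fortuin, Kasteleyn, & Ginibre 1971). Under an MTP₂ probability on a finite distributive lattice, two non-decreasing functions have non-negative covariance.

### 2.2 *Main results*

The *threshold sets* of $L$ are the traces $\Gamma\cap L$ of half-spaces. Ordered by inclusion, they form a partially ordered set (poset) $\mathcal T(L)$, with least element $\emptyset$ and greatest element $L$.

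**Definition 2.2.** *Let $k\ge2$. A $k$-crown in a poset $T$ is a family $a_1,\dots,a_k,b_1,\dots,b_k$ in $T$ such that, with indices modulo $k$,*

$$a_i\le b_j\iff j\in\{i,i+1\}.$$

*When $k=2$, we also require that $T$ contain no middle element, that is, no $c$ with $a_1,a_2\le c\le b_1,b_2$. A crown is a $k$-crown for some $k\ge2$.*

**Theorem 2.3.** *Let $L$ be a non-empty closed sublattice of $\mathbb R^d$.*

*(i) Suppose that $\mathcal T(L)$ has no crown and that $\mathcal P(L,\mathbf F)\neq\emptyset$. Then there is a unique $P^*\in\mathcal P^+(L,\mathbf F)$ such that*

$$P^*\le_{sm}Q\qquad\text{for all }Q\in\mathcal P^+(L,\mathbf F).$$

*It minimizes $I$ over $\mathcal P(L,\mathbf F)$. Hence it is the maximum entropy distribution whenever the latter exists.*

*(ii) Suppose that $\mathcal T(L)$ has a crown. Then there is an event $E=\{x_i>s,\ x_j>t\}$ with the following property. For every $\varepsilon>0$, there are finitely supported marginals $\mathbf F$ and $Q\in\mathcal P^+(L,\mathbf F)$ such that the maximum entropy distribution $P^*$ satisfies*

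$$Q(E)<\varepsilon\,P^*(E).\tag{2}$$

*For these marginals, $\mathcal P^+(L,\mathbf F)$ has no least element for $\le_{sm}$.*

Now let $R=(\{1,\dots,d\},\preceq)$ be a poset, and set

$$S_R=\{x\in\mathbb R^d;\ x_i\le x_j\text{ whenever }i\preceq j\},\qquad\triangle_R=S_R\cap[0,1]^d.$$

The Hasse diagram of $R$ is the undirected graph joining $i$ and $j$ when $i\prec j$ and no element lies strictly between them.

**Theorem 2.4.** *The poset $\mathcal T(S_R)$ has no crown if and only if the Hasse diagram of $R$ is a forest. In particular, Theorem 2.3 (i) applies to $S$ in every dimension.*

*If the Hasse diagram is not a forest, then for every $\varepsilon>0$ inequality (2) holds on $S_R$ for some event $E=\{x_i>s,\ x_j>t\}$ and some $Q$ whose Lebesgue density is MTP₂, positive and Lipschitz on $\triangle_R$, and zero elsewhere. Here $P^*$ is the maximum entropy distribution with the marginals of $Q$.*

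**Remark 2.5.** Stochastic monotonicity cannot replace total positivity, even for $S$ with $d=2$. On the six points of $S\cap\{0,1,2\}^2$, let $Q$ give mass $2/7$ to $(1,1)$ and $1/7$ to each other point. Each component is then stochastically increasing in the other. The marginals fix the masses of $(0,0)$ and $(2,2)$, and $P^*$ makes the components conditionally independent on $\{0,1\}\times\{1,2\}$. For $E=\{x_1>0,\ x_2>1\}$ this gives $P^*(E)=11/35>10/35=Q(E)$.

## 3 BINARY VECTORS INDEXED BY A FINITE POSET

In this section $T$ is a finite poset with least element $\bot$ and greatest element $\top\neq\bot$. Let $\Omega(T)$ be the set of non-decreasing maps $z:T\to\{0,1\}$ with $z_\bot=0$ and $z_\top=1$. It is a sublattice of $\{0,1\}^T$.

### 3.1 *Crowns and dismantling*

In a crown, the $a_i$ are pairwise incomparable. Indeed, suppose $a_i\le a_l$ with $i\ne l$. If $k\ge3$, this forces $\{l,l+1\}\subset\{i,i+1\}$, which is impossible. If $k=2$, it makes $a_l$ a middle element. Likewise the $b_j$ are pairwise incomparable. It follows that the $2k$ elements are distinct and differ from $\bot$ and $\top$.

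We call $c\in T$ *removable* if $\{v;\ v<c\}$ has a greatest element $c^-$ and $\{v;\ v>c\}$ has a least element $c^+$. We call $T$ *dismantlable* if it can be reduced to $\{\bot,\top\}$ by deleting elements one at a time, each being removable when it is deleted.

We use the following theorem of (Kelly & Rival 1974): a finite lattice with no $k$-crown for any $k\ge3$ can be enumerated as $c_1,\dots,c_n$ so that each $T_r=\{c_r,\dots,c_n\}$ is a sublattice. The next lemma puts it in the form we need.

**Lemma 3.1.** *The poset $T$ is dismantlable if and only if it has no crown.*

*Proof.* Let $c$ be removable. A crown of $T$ gives a crown of $T\setminus\{c\}$: replace $c$ by $c^+$ if it is one of the $a_i$, and by $c^-$ if it is one of the $b_j$. Conversely, a crown of $T\setminus\{c\}$ is a crown of $T$, because if $c$ were a middle element then so would be $c^+$. It is therefore enough to find a removable element when $T$ has no crown and $|T|\ge3$.

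Such a $T$ is a lattice, since two distinct minimal upper bounds of a pair would give a 2-crown. Take the enumeration above. We show by downward induction that $T_r$ has a removable element whenever $|T_r|\ge3$. This is clear for a lattice with three elements. Otherwise, $c_r$ is neither the join nor the meet of two other elements of $T_r$. So it is removable in $T_r$, unless it is the least or greatest element of $T_r$. In that case, a removable element of $T_{r+1}$ is also removable in $T_r$. ∎

### 3.2 *Comparison in the absence of crowns*

**Lemma 3.2.** *Let $T$ be dismantlable, and let $m:T\to[0,1]$ be non-decreasing with $m_\bot=0$ and $m_\top=1$. There is an MTP₂ probability $p_m$ on $\Omega(T)$ with mean $m$ such that, for every probability $q$ on $\Omega(T)$ with mean $m$:*

*(a) $H(q)\le H(p_m)$;*

*(b) if $q$ is MTP₂ and $W$ is supermodular on $\Omega(T)$, then $\sum Wp_m\le\sum Wq$.*

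*Proof.* We use induction on $|T|$, the case $|T|=2$ being trivial. Let $c$ be the first element deleted in a dismantling. Put $a=c^-$, $b=c^+$ and $T'=T\setminus\{c\}$, and let $m'$ be the restriction of $m$ to $T'$. Then

$$\Omega(T)=\{(y,e)\in\Omega(T')\times\{0,1\};\ y_a\le e\le y_b\}.$$

Choose $\theta\in[0,1]$ with $m_c=(1-\theta)m_a+\theta m_b$. Draw $y$ from $p_{m'}$. With an independent coin, set $e=y_b$ with probability $\theta$, and $e=y_a$ otherwise. The resulting probability has mean $m$ and equals

$$p_m(y,e)=p_{m'}(y)\,\theta^{\,e-y_a}(1-\theta)^{\,y_b-e},$$

with $0^0=1$. It is MTP₂, because the exponents are non-negative and linear in $(y,e)$.

Let $(Y,\xi)$ have distribution $q$, and let $G=\{y\in\Omega(T');\ y_a=0,\ y_b=1\}$. When $Y\notin G$ we have $\xi=Y_a=Y_b$. Moreover,

$$\mathbb P(Y\in G)=m_b-m_a,\qquad\mathbb P(Y\in G,\ \xi=1)=m_c-m_a=\theta\,\mathbb P(Y\in G).\tag{3}$$

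Let $\eta$ denote the binary entropy function. By (3), the concavity of $\eta$ and the induction hypothesis,

$$H(q)=H(Y)+H(\xi\mid Y)\le H(p_{m'})+(m_b-m_a)\eta(\theta)=H(p_m).$$

This proves (a).

For (b), define on $\Omega(T')$

$$W'(y)=(1-\theta)W(y,y_a)+\theta W(y,y_b).$$

The maps $y\mapsto(y,y_a)$ and $y\mapsto(y,y_b)$ are lattice homomorphisms into $\Omega(T)$, so $W'$ is supermodular. The distribution of $Y$ is MTP₂ with mean $m'$. By the induction hypothesis,

$$\sum Wp_m=\sum W'p_{m'}\le\mathbb E\,W'(Y).$$

On $G$, the function $\delta(y)=W(y,1)-W(y,0)$ is non-decreasing by supermodularity, and

$$\mathbb E\,W(Y,\xi)-\mathbb E\,W'(Y)=\mathbb E\big[(\xi-\theta)\,\delta(Y);\ Y\in G\big].$$

If $\mathbb P(Y\in G)=0$, this vanishes. Otherwise, by (3), it equals $\mathbb P(Y\in G)\operatorname{Cov}(\xi,\delta(Y)\mid Y\in G)$. This is non-negative by the FKG inequality on the sublattice $G\times\{0,1\}$. ∎

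### 3.3 *The seven-point obstruction*

Let $B=\{\bot,\alpha_1,\alpha_2,\beta_1,\beta_2,\top\}$ be the poset whose only strict relations, apart from those involving $\bot$ and $\top$, are the four relations $\alpha_i<\beta_j$. The lattice $\Omega(B)$ has seven points and consists of two squares sharing a corner. The same configuration obstructs rational maximum likelihood estimation in (Coons & Sullivant 2021). We show that every crown produces a copy of $\Omega(B)$ which can be isolated by a choice of the mean. In the language of (Stanley 1986), this copy is a face of the order polytope.

**Lemma 3.3.** *If $T$ has a crown, there is a non-decreasing surjection $\pi:T\to B$ with the following property. Let $\Lambda=\{\omega\circ\pi;\ \omega\in\Omega(B)\}$, a sublattice of $\Omega(T)$ isomorphic to $\Omega(B)$. Any probability on $\Omega(T)$ having the same mean as a probability on $\Lambda$ is carried by $\Lambda$.*

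*Proof.* Replace each $b_j$ by a minimal upper bound of $\{a_{j-1},a_j\}$ lying below it. The result is still a crown. Let

$$U=\{v\in T;\ v\ge a_i\text{ for some }i\},\qquad C=\{v\in U;\ v\le b_j\text{ for some }j\}.$$

If $v\le b_j$ lies above two of the $a_i$, these are $a_{j-1}$ and $a_j$, so $v=b_j$ by minimality. Thus each $v\in C$ other than the $b_j$ lies above exactly one of the $a_i$, which we denote by $a(v)$. Define $\pi$ as follows:

- $\pi=\bot$ on $T\setminus U$, and $\pi=\top$ on $U\setminus C$;
- $\pi(a_1)=\alpha_1$, $\pi(a_k)=\alpha_2$ and $\pi(b_1)=\beta_1$;
- $\pi=\beta_2$ on the rest of the crown, namely $b_2>a_2<b_3>\dots<b_k$;
- $\pi(v)=\pi(a(v))$ on the remaining elements of $C$.

The set $T\setminus U$ is a lower set, $U\setminus C$ is an upper set, and $\pi$ is non-decreasing on the crown. Let $v<w$ in $C$. Then $v$ is none of the $b_j$, as these are incomparable. Either $w$ is some $b_j\ge a(v)$, or $a(w)=a(v)$. In both cases $\pi(v)\le\pi(w)$. So $\pi$ is non-decreasing.

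Each fibre of $\pi$ is connected in the comparability graph of $T$. Indeed, the fibres of $\bot$ and $\top$ contain $\bot$ and $\top$ respectively. The crown elements sent to $\beta_2$ form a path, and each element $v\in C$ outside the crown is comparable to $a(v)$.

Let $Z\in\Omega(T)$ be random, with a mean that is constant on each fibre. If $v\le w$ lie in one fibre, then $Z_w-Z_v\ge0$ has mean zero. By connectedness, $Z$ is almost surely constant on each fibre, so $Z=\omega\circ\pi$ for some $\omega:B\to\{0,1\}$. The relations $a_1\le b_1$, $a_1\le b_2$, $a_k\le b_1$ and $a_k\le b_k$ show that $\omega\in\Omega(B)$. ∎

## 4 PROOFS OF THE MAIN RESULTS

### 4.1 *Discretization*

The first lemma is a form of the representation theorem of (Birkhoff 1937).

**Lemma 4.1.** *Let $T\subset\mathcal T(L)$ be finite and contain $\emptyset$ and $L$. Then $z(x)=(\mathbf 1_a(x),a\in T)$ defines a lattice homomorphism from $L$ onto $\Omega(T)$.*

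*Proof.* Only surjectivity needs an argument. Let $\omega\in\Omega(T)$. If $\omega_a=1$ and $\omega_b=0$, then $a\not\subset b$, so we can pick $x^{ab}\in a\setminus b$. The point

$$x=\bigvee_{a:\ \omega_a=1}\ \bigwedge_{b:\ \omega_b=0}x^{ab}$$

belongs to $L$ and satisfies $z(x)=\omega$. ∎

A subset of a poset without crowns may have 2-crowns, because middle elements may be missing. The second lemma repairs this.

**Lemma 4.2.** *If $\mathcal T(L)$ has no crown, every finite $T_0\subset\mathcal T(L)$ containing $\emptyset$ and $L$ is contained in a finite dismantlable $T\subset\mathcal T(L)$.*

*Proof.* Let $A,A'$ be non-empty finite subsets of $\mathcal T(L)$ with $a\le a'$ for all $a\in A$ and $a'\in A'$. Then some element of $\mathcal T(L)$ lies above $A$ and below $A'$. For $|A|,|A'|\le2$ this is the absence of 2-crowns. The general case follows by induction on $|A|$ and then on $|A'|$.

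Let $M\supset T_0$ be the Dedekind-MacNeille completion of $T_0$. It is a finite lattice in which every element is both a join and a meet of elements of $T_0$. By the interpolation property just proved, the inclusion of $T_0$ extends, one element at a time, to a non-decreasing map $\phi:M\to\mathcal T(L)$.

Suppose $\phi(v)\le\phi(w)$. For all $a,b\in T_0$ with $a\le v$ and $w\le b$, we get $a\le\phi(v)\le\phi(w)\le b$. Hence $v\le w$. Thus $T=\phi(M)$ is order isomorphic to a lattice, and has no 2-crown. A $k$-crown of $T$ with $k\ge3$ would be a crown of $\mathcal T(L)$. We conclude by Lemma 3.1. ∎

### 4.2 *Proof of Theorem 2.3 (i)*

By Lemma 4.2, there is a finite family $\mathcal G_n$ of half-spaces whose traces on $L$ form a dismantlable poset $T_n$, and which contains $\emptyset$, $\mathbb R^d$ and all $\{x_i>l2^{-n}\}$ with $l\in\mathbb Z$, $|l|\le n2^n$. This family cuts each axis into finitely many intervals. Choose a point in each interval, and let $r_n$ round each coordinate to the chosen point of its interval. Then $r_n$ is a lattice homomorphism, and $r_n(x)\to x$ uniformly on compact sets.

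Two points of $L$ have the same image under $r_n$ exactly when they belong to the same elements of $T_n$. So Lemma 4.1 identifies the lattice $r_n(L)$ with $\Omega(T_n)$.

Let $Q\in\mathcal P(L,\mathbf F)$, and let $q_n$ and $\nu_n$ be the images of $Q$ and $\nu$ under $r_n$. As a probability on $\Omega(T_n)$, $q_n$ has mean $m$ given by $m_{\Gamma\cap L}=Q(\Gamma)=\nu(\Gamma)$ for $\Gamma\in\mathcal G_n$. This does not depend on $Q$. Let $p_n$ be the probability of Lemma 3.2 for this mean, viewed on $r_n(L)$. It has the same marginals as $\nu_n$. Define, with $0/0=0$,

$$P_n(dx)=\frac{p_n(r_n(x))}{\nu_n(r_n(x))}\,\nu(dx).$$

Then $P_n$ has marginals $\mathbf F$, and its image under $r_n$ is $p_n$. Its density with respect to $\nu$ is MTP₂, because $p_n$ is MTP₂ and $\nu_n$ is a product. So $P_n$ is totally positive. By Lemma 3.2 (a) and the data processing inequality,

$$I(P_n)=H(\nu_n)-H(p_n)\le H(\nu_n)-H(q_n)=D(q_n\|\nu_n)\le I(Q).\tag{4}$$

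If $Q$ is totally positive, then $q_n$ is MTP₂. Lemma 3.2 (b) then gives, for every supermodular $W$,

$$\int W\circ r_n\,dP_n\le\int W\circ r_n\,dQ.\tag{5}$$

The sequence $(P_n)$ is tight. Let $P^*$ be a weak limit along a subsequence. It has marginals $\mathbf F$. A ball at positive distance from $L$ has $P_n$-measure zero for large $n$, so $P^*(L)=1$.

Next, $P_n(J)\to P^*(J)$ along the subsequence for every product of intervals $J=\prod_iJ_i$. To see this, approximate each $\mathbf 1_{J_i}$ in $L^1(\mathbf F_i)$ by a continuous function with values in $[0,1]$. The resulting error on the product is bounded uniformly over all distributions with marginals $\mathbf F$. The inequalities in Definition 2.1 involve only products of intervals, so $P^*$ is totally positive.

By (4) and lower semicontinuity, $P^*$ minimizes $I$. If $W$ is bounded and continuous, then $W\circ r_n\to W$ boundedly and uniformly on compact sets. By tightness we may pass to the limit in (5), which gives $P^*\le_{sm}Q$. Uniqueness follows from the antisymmetry of $\le_{sm}$. ∎

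### 4.3 *Proof of Theorem 2.3 (ii)*

*Reduction to a finite lattice.* Take a crown in $\mathcal T(L)$. If $k\ge3$, choose a point of $a_i\setminus b_j$ whenever $j\notin\{i,i+1\}$. If $k=2$, choose for each coordinate $l$ two points $x\in a_1\cup a_2$ and $y\in L\setminus(b_1\cap b_2)$ with $x_l\le y_l$. Such points exist, since otherwise the threshold set

$$\{y\in L;\ y_l\ge x_l\text{ for some }x\in a_1\cup a_2\}$$

would be a middle element.

Let $A\subset\mathbb R$ be the finite set of all coordinates of the chosen points, and put $L'=L\cap A^d$. The chosen points ensure that the traces of the $a_i$ and $b_j$ on $L'$ form a crown of $T=\mathcal T(L')$. Threshold sets separate points, so Lemma 4.1 identifies $L'$ with $\Omega(T)$. Under this identification, fixing the marginals amounts to fixing the mean.

By Lemma 3.3, $L'$ contains a copy $\Lambda$ of $\Omega(B)$. If $\mathbf F$ are the marginals of a probability on $\Lambda$, then $\mathcal P(L,\mathbf F)$ consists exactly of the probabilities on $\Omega(B)$ with the same mean as this one.

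*The computation on seven points.* Write $\omega\in\Omega(B)$ as the word $\omega_{\alpha_1}\omega_{\alpha_2}\omega_{\beta_1}\omega_{\beta_2}$. Fix $u>0$ and let $N=u^2+2u+4$. For all $\sigma,\tau$ making the entries non-negative, define $p_{\sigma,\tau}$ by:

| $\omega$ | 0000 | 0010, 0001 (each) | 0011 | 1011, 0111 (each) | 1111 |
|---|---|---|---|---|---|
| $N\,p_{\sigma,\tau}(\omega)$ | $u^2+\sigma$ | $u-\sigma$ | $1+\sigma+\tau$ | $1-\tau$ | $1+\tau$ |

These probabilities all have the same mean. There is no other with this mean, since the mean and the masses of 0000 and 1111 determine the other masses. Let $\mathbf F$ be their common marginals.

We have $p_{0,0}(\omega)\propto u^{-\omega_{\beta_1}-\omega_{\beta_2}}$. As $\log p_{0,0}$ is affine, $H(p_{0,0})-H(p_{\sigma,\tau})=D(p_{\sigma,\tau}\|p_{0,0})\ge0$. Hence $P^*=p_{0,0}$.

The lattice $\Omega(B)$ has just two incomparable pairs, so $p_{\sigma,\tau}$ is MTP₂ if and only if

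$$(u^2+\sigma)(1+\sigma+\tau)\ge(u-\sigma)^2,\qquad(1+\tau)(1+\sigma+\tau)\ge(1-\tau)^2.\tag{6}$$

Take $Q=p_{\sigma,\tau}$ with $\sigma=u$ and $1+\tau=4/(u+4)$. The first inequality in (6) is trivial and the second is an equality, so $Q\in\mathcal P^+(L,\mathbf F)$.

On $\Lambda$, the event $\{\omega=1111\}=\{\omega_{\alpha_1}=\omega_{\alpha_2}=1\}$ is the intersection of two incomparable threshold sets. It is therefore the trace of some $E=\{x_i>s,\ x_j>t\}$, which does not depend on $u$. We get

$$\frac{Q(E)}{P^*(E)}=\frac4{u+4},$$

and (2) holds for large $u$.

Finally, suppose that $p_{\sigma,\tau}$ is a least element of $\mathcal P^+(L,\mathbf F)$. Since $p_{0,0}$ satisfies (6), we have $p_{\sigma,\tau}\le_{sm}p_{0,0}$. The events $\{\omega=0000\}$ and $\{\omega=1111\}$ are traces of orthants, so $\sigma\le0$ and $\tau\le0$. Then (6) forces $\sigma=\tau=0$. This contradicts $Q(E)<P^*(E)$. ∎

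### 4.4 *Proof of Theorem 2.4*

Apart from $\emptyset$ and $S_R$, the threshold sets are the sets $[i,U]=\{x\in S_R;\ x_i\in U\}$ with $U$ an upper half-line. We have

$$[i,U]\subset[j,V]\iff i\preceq j\text{ and }U\subset V.\tag{7}$$

For the forward implication, constant vectors give $U\subset V$. If $i\not\preceq j$, the vector equal to a large $M$ on $\{l;\ l\succeq i\}$ and to $-M$ elsewhere lies in $[i,U]\setminus[j,V]$.

*A forest gives no crown.* A crown would involve finitely many half-lines $U_1\subsetneq\dots\subsetneq U_n$. It would also be a crown of the finite poset formed by $\emptyset$, $S_R$ and all the $[i,U_r]$. By Lemma 3.1, it suffices to dismantle this poset.

Take a vertex $i$ with at most one neighbour in the Hasse diagram. Suppose that the neighbour $j$, if there is one, lies above $i$; the other case is dual. Delete $[i,U_n],\dots,[i,U_1]$ in this order. When $[i,U_r]$ is deleted, the elements below it form a chain. The least element strictly above it is $[j,U_r]$, or $S_R$ if $i$ is isolated. So $[i,U_r]$ is removable. The Hasse diagram of $R\setminus\{i\}$ is again a forest, and we repeat.

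*No crown implies a forest.* Suppose that $\mathcal T(S_R)$ has no crown. If $i\prec j\prec l$ and $i\prec j'\prec l$ with $j,j'$ incomparable, take $U\subsetneq V$. By (7), the sets

$$a_1=[i,V],\quad a_2=[j,U],\quad a_3=[j',U],\qquad b_1=[j',V],\quad b_2=[j,V],\quad b_3=[l,U]$$

would form a 3-crown. Hence every interval of $R$ is a chain.

Let $\hat R$ be $R$ with new elements $\bot$ and $\top$ adjoined. By (7), the map $i\mapsto[i,U]$ would send a crown of $\hat R$ to a crown of $\mathcal T(S_R)$. So $\hat R$ is dismantlable.

Let $c$ be the first element deleted. If $c^-=\bot$ or $c^+=\top$, the Hasse diagram of $R$ arises from that of $R\setminus\{c\}$ by adding a leaf or an isolated vertex. Otherwise the interval from $c^-$ to $c^+$ is a chain, hence equals $\{c^-,c,c^+\}$, and the diagram arises by subdividing an edge. These operations preserve forests. The intervals of $R\setminus\{c\}$ are still chains, so induction completes the argument.

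*Regular counterexamples.* Suppose that the diagram is not a forest, and take $P^*,Q,E$ from Theorem 2.3 (ii). After applying one increasing map to all coordinates, we may assume that the marginals are carried by $\{0,\dots,M-1\}$. Label $R$ so that $i\preceq j$ implies $i\le j$. For $x\in\{0,\dots,M-1\}^d$, let

$$C_x=\prod_{i=1}^d\Big[\frac{x_i}M+\frac{2i-2}{2dM},\ \frac{x_i}M+\frac{2i-1}{2dM}\Big].$$

This cube lies in $\triangle_R$ if $x\in S_R$, and is disjoint from $S_R$ otherwise. Spread the mass of each $x$ uniformly over $C_x$. This turns $P^*$ and $Q$ into distributions $\bar P$ and $\bar Q$ with common marginals $\bar{\mathbf F}$ and bounded densities $\bar p$ and $\bar q$. They satisfy (2) for an event $\bar E$ of the same form as $E$.

The cube masses of any element of $\mathcal P(S_R,\bar{\mathbf F})$ define an element of $\mathcal P(S_R,\mathbf F)$. Since $I(\bar P)=I(P^*)$, the data processing inequality shows that $\bar P$ has maximum entropy.

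The support $K$ of $\bar q$ is a compact sublattice, on which $\log\bar q$ is continuous and supermodular. For $x\in\triangle_R$, put

$$V_n(x)=\max_{y\in K}\big(\log\bar q(y)-n\|x-y\|_1\big).$$

This function is Lipschitz. It is supermodular, as in (Topkis 1978), because

$$\|x\wedge x'-y\wedge y'\|_1+\|x\vee x'-y\vee y'\|_1\le\|x-y\|_1+\|x'-y'\|_1.$$

Moreover $e^{V_n}$ decreases to $\bar q$. Let $Q_n$ have density $\gamma_ne^{V_n}\mathbf 1_{\triangle_R}$, where the normalizing constants $\gamma_n$ tend to 1. Then $Q_n(\bar E)\to\bar Q(\bar E)$.

Let $P_n^*$ be the maximum entropy distribution with the marginals of $Q_n$. The function $g_n=\gamma_n(e^{V_n}-\bar q+\bar p)$ is a probability density on $\triangle_R$ with these marginals, and it converges boundedly to $\bar p$. Therefore

$$H(P_n^*)\ge H(g_n)\to H(\bar P).$$

Entropy is weakly upper semicontinuous on distributions on $[0,1]^d$. So every limit point of $(P_n^*)$ belongs to $\mathcal P(S_R,\bar{\mathbf F})$ and has entropy at least $H(\bar P)$, and must equal $\bar P$. Since $\bar P(\partial\bar E)=0$, we get $P_n^*(\bar E)\to\bar P(\bar E)$. Thus $Q_n$ satisfies (2) for large $n$. ∎

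## 5 APPLICATION TO FAILURE PROBABILITIES

### 5.1 *Sharp bounds for ordered vectors*

**Corollary 5.1.** *Let $X\in S$ be totally positive, and let $X^*$ have the distribution $P^*$ of Theorem 2.3 (i) with the same marginals.*

*(a) For all $t\in\mathbb R^d$, $\ \mathbb P(X_i^*>t_i\text{ for all }i)\le\mathbb P(X_i>t_i\text{ for all }i)$.*

*(b) If $X_1\ge0$ and $\varphi$ is non-decreasing and convex on $[0,\infty)$, then $\mathbb E\,\varphi(\prod_iX_i^*)\le\mathbb E\,\varphi(\prod_iX_i)$.*

*(c) If $X$ is square integrable, then $\operatorname{Var}(\sum_iX_i^*)\le\operatorname{Var}(\sum_iX_i)$, with equality only if $X$ and $X^*$ have the same distribution.*

*Proof.* Part (a) follows from $X^*\le_{sm}X$. The function $\varphi(\prod_ix_i)$ is supermodular on $[0,\infty)^d$. Truncating the coordinates preserves supermodularity, so (b) follows by monotone convergence.

For (c) we argue as in (Newman 1980). Truncation and dominated convergence extend the comparison to continuous supermodular functions of quadratic growth. Hence $\Delta_{ij}=\mathbb E X_iX_j-\mathbb E X_i^*X_j^*\ge0$, and the difference of the variances is $2\sum_{i<j}\Delta_{ij}$. If $g(x)$ is $\cos(t\cdot x)$ or $\sin(t\cdot x)$, both functions $\sum_{i<j}|t_it_j|x_ix_j\pm g(x)$ are supermodular. So

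$$|\mathbb E\,g(X)-\mathbb E\,g(X^*)|\le\sum_{i<j}|t_it_j|\,\Delta_{ij}.$$

Equal variances therefore give equal characteristic functions. ∎

The bounds are attained, since $X^*$ is itself totally positive. For flaw dimensions, (b) says that maximum entropy minimizes, among totally positive ordered models, the expected excess of depth × length over every level. By (c), within this class a single number detects any departure from the maximum entropy model.

We also obtain the least possible upper tail dependence. Write $\overline{\mathbf F}_i=1-\mathbf F_i$.

**Corollary 5.2.** *Let $d=2$ and let $X\in S$ be totally positive. Suppose that the maximum entropy distribution has density (1), that $\overline{\mathbf F}_2>0$ on $\mathbb R$, and that $\overline{\mathbf F}_1/\overline{\mathbf F}_2\to\kappa\in(0,1)$ at $+\infty$. Choose $s_u,t_u$ with $\overline{\mathbf F}_1(s_u)=\overline{\mathbf F}_2(t_u)=u$. Then*

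$$\liminf_{u\to0}\mathbb P(X_1>s_u\mid X_2>t_u)\ge1-(1-\kappa)\,\kappa^{\kappa/(1-\kappa)},$$

*with equality for $X^*$.*

*Proof.* For small $u$ we have $s_u<t_u$. By (1), $\mathbb P(X_2^*>t\mid X_1^*=x)=\exp(-\int_x^th_2)$ for $x\le t$. Also $\mathbb P(X_1^*\le s<X_2^*)=\mathbf F_1(s)-\mathbf F_2(s)$. Hence

$$\mathbb P(X_1^*\le s_u,\ X_2^*>t_u)=\big(\mathbf F_1(s_u)-\mathbf F_2(s_u)\big)\exp\Big(-\int_{s_u}^{t_u}h_2\Big).$$

The first factor is equivalent to $u(1-\kappa)/\kappa$. The integral equals $(1+o(1))(1-\kappa)^{-1}\log(\overline{\mathbf F}_2(s_u)/u)$, so the second factor tends to $\kappa^{1/(1-\kappa)}$. This gives the limit for $X^*$, and Corollary 5.1 (a) gives the inequality. ∎

### 5.2 *The flaw dimension study*

Corollary 5.1 does not apply literally to the ratio $0.148$ of (Butucea et al. 2015). The competing models there are not carried by $S$, their marginals differ, and the failure region need not be an orthant. It does identify a systematic effect in the same direction. Suppose that the true density is MTP₂ on $S$, for instance any MTP₂ density restricted to $S$ and renormalized. Then the maximum entropy model, even with exactly known marginals, never overestimates a joint exceedance probability. It strictly underestimates at least one unless it is the true model.

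That study also suggests that a further, hidden constraint may be present. A natural candidate is a bound on the aspect ratio:

$$L=\{x\in\mathbb R^2;\ 0\le x_1\le x_2\le\rho x_1\},\qquad\rho>1.$$

This changes the answer. Fix $t\in(1,\rho)$ and consider the threshold sets

$$a_1=\{x_1\ge1\},\quad a_2=\{x_2\ge t\},\quad b_1=\{x_1\ge t/\rho\},\quad b_2=\{x_2\ge1\}.$$

In $L$, each $a_i$ is contained in each $b_j$. A middle element defined by $x_1$ would contain $(t/\rho,t)\in a_2$, hence also $(t/\rho,t/\rho)\notin b_2$. One defined by $x_2$ would contain $(1,1)\in a_1$, hence also $(1/\rho,1)\notin b_1$. So these sets form a 2-crown, and Theorem 2.3 (ii) applies for every $\rho>1$.

## 6 CONCLUSIONS

For order statistics, and more generally for partial orders whose Hasse diagram is a forest, the least informative model is also the least dependent totally positive one. In a reliability study where total positivity is credible, the joint exceedance probabilities it produces should be read as lower bounds.

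Among closed sublattices, this reading is valid for all marginals exactly when the threshold sets contain no crown. When there is a crown, maximum entropy fails to give a lower bound for all marginals, even up to a constant factor.
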